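\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\head}[1]{\smallskip\noindent\underline{\bf #1:}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Two-User Linear Broadcast and Interference Channels with Delayed CSI and General Non-Ergodic Fading: Exact Capacity over Finite Fields and a Constant Gap in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satellite motion and reconfigurable antennas produce fading that is partly predictable, partly controllable, and not ergodic. We study two-user multi-antenna broadcast and interference channels under such fading. The receivers know the channel state, the transmitters learn it with unit delay, and all nodes share a random seed. The state process is independent of the messages, but it may have any memory and need not be stationary. For linear channels over a finite field, we show that coding is asymptotically equivalent, on every individual state sequence, to a control problem in which two input distributions are chosen causally in each slot. This determines the $\epsilon$-capacity region for every state process and every $\epsilon<1$. For Gaussian channels whose gains are at most polynomial in the blocklength, the analogous control problem determines the capacity region to within $1$ bit (interference) or $\log_2 3$ bits (broadcast) per receive antenna. The control problem has a single-letter solution for any finite sequence of independent ergodic Markov modes, and also when a controller switches adaptively among memoryless modes. We give a channel on which no fixed finite switching schedule is optimal.
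\end{abstract}

\begin{IEEEkeywords}
Non-ergodic fading, multi-modal channels, controllable statistics, delayed CSIT, interference channel, broadcast channel, strong converse.
\end{IEEEkeywords}

\section{Introduction}

Capacity results for networks with feedback usually assume that the channel statistics never change. Several current systems violate this assumption. A low earth orbit satellite sees link statistics that drift along a known trajectory. A movable antenna or a reconfigurable surface changes them on command. A blockage may change them without warning for the rest of a transmission. In each case the order of events matters, because a transmitter can exploit an overheard signal only after that signal has been overheard.

Vahid and Lin~\cite{VL} introduced the multi-modal broadcast packet erasure channel to study this situation. They considered two long memoryless modes with symmetric links, and found the capacity region when the weaker mode comes first and is long enough. They asked about the remaining parameters, the opposite order, non-linear codes, and distributed transmitters. These are cases of a broader question: what can a two-user wireless network with feedback achieve when the fading is an essentially unrestricted, and possibly controlled, random process?

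We answer this question for linear broadcast channels (BCs) and interference channels (ICs) with any numbers of antennas. We assume that channel state information (CSI) is perfect at the receivers and reaches the transmitters with unit delay, and that the nodes share a random seed. The answer is a control problem. In each slot a \emph{policy} looks at the past states and picks one single-letter distribution per user. This choice and the new state give each user four rates, and the user's \emph{value} is a minimum cut, over time, of the accumulated rates.

Our first result is that, over finite fields, codes and policies are interchangeable. Each code yields a policy, and each policy a code, such that on \emph{every} state sequence the probability of correct decoding matches the probability that the values exceed the message lengths, up to vanishing terms. No law for the states enters this statement. It therefore gives the $\epsilon$-capacity region for all state processes at once.

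Our second result concerns Gaussian channels with average power constraints and polynomially bounded gains. There the control problem gives the capacity region to within $1$ bit per receive antenna for the IC, and $\log_2 3$ bits per receive antenna for the BC. The gaps do not depend on the fading law, its memory, or the quality of the transmitters' forecasts. For the BC the converse also allows output feedback.

Third, we solve the control problem for multi-modal channels with Markov modes, and for controlled memoryless modes. For the multi-modal erasure IC proposed in~\cite{VL}, the solution is a linear program. We also show that the best use of controllable statistics can require an unbounded number of reconfigurations.

\noindent\textbf{Related work:} The feedback capacity region of the two-user erasure BC was found in~\cite{GT}. Wang and Han~\cite{WH} treated multiple inputs, and also linear codes under varying statistics. Heindlmaier and Saeedi Bidokhti~\cite{HS} solved the erasure BC driven by a stationary finite-state Markov chain. Their region is the closest precedent for our control problem. The erasure IC with delayed CSI was solved for independent and identically distributed (i.i.d.) links in~\cite{VMA-IC}. Bounds for other deterministic BCs with i.i.d.\ states appear in~\cite{KCE,LTD}. For Gaussian channels, most results concern degrees of freedom~\cite{MAT,VV,CE}. Constant gaps are known for the i.i.d.\ Rayleigh BC with single-antenna receivers~\cite{VMA-BC}, for the static IC~\cite{ETW,TT}, for ergodic ICs with suitable current CSI~\cite{Far}, and for fast fading ICs with a gap that depends on the fading law~\cite{SKD}.

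Our proofs use several known ideas. The genies come from~\cite{OL,EC,TT}, and the independent copy of the interference is due to Telatar and Tse~\cite{TT}. Compressing past signals is standard in feedback coding~\cite{SW}. Our decoder follows noisy network coding~\cite{NNC}, and our quantizer is a likelihood encoder~\cite{SCP}. Information densities for non-ergodic channels go back to~\cite{VH}, and point-to-point feedback coding for individual sequences was studied in~\cite{SF}. To these we add a tree code that attains the cuts over time, a converse that extracts a causal policy from one simulated run of a code, and a reduction of the BC to an IC.

\noindent\textbf{Organization:} Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Sections~\ref{sec:conv} and~\ref{sec:ach} prove the converse and achievability parts. Section~\ref{sec:eval} solves the control problem for multi-modal channels, and Section~\ref{sec:concl} concludes.

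\section{Problem Formulation}
\label{sec:model}

Throughout, $\{i,j\}=\{1,2\}$ and logarithms are to base $2$. The numbers of antennas are fixed.

\head{Channel statistics} The states $S[0],\ldots,S[n]$ lie in standard Borel spaces, and $S^t=(S[0],\ldots,S[t])$. For $t\ge1$, $S[t]$ determines the channel matrices of slot $t$, collectively written $G[t]$. The states are independent of the messages, the noise and the seed. Otherwise their joint law is arbitrary and may depend on $n$.

\head{Input-output relationship} Receiver $i$ observes
\begin{align*}
\text{IC:}\quad Y_i[t]&=G_{ii}[t]X_i[t]+G_{ij}[t]X_j[t]+Z_i[t],\\
\text{BC:}\quad Y_i[t]&=G_i[t]X[t]+Z_i[t].
\end{align*}
In the BC we set $G_{i1}=G_{i2}=G_i$. In the \emph{finite-field} model all entries lie in $\mathbb F_q$ and $Z_i=0$. In the \emph{Gaussian} model the entries are complex, the noises are independent $\mathcal{CN}(0,I)$ vectors, and the expected total energy of each transmitter is at most $n$. In the Gaussian model we also assume that, for some constant $c$,
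\begin{equation}
\label{eq:growth}
\Pr\Big(\max_{t\le n}\|G[t]\|>n^c\Big)\to0 .
\end{equation}

\head{Encoding and decoding} The messages $W_1,W_2$ are independent and uniform, and $m_i$ is the logarithm of the number of values of $W_i$. All nodes share a seed $\omega$, independent of the messages and the noise. In the IC, $X_i[t]$ is a function of $(W_i,S^{t-1},\omega)$. In the BC, $X[t]$ is a function of $(W_1,W_2,S^{t-1},Y_1^{t-1},Y_2^{t-1},\omega)$, although our codes ignore the past outputs. Receiver $i$ decodes $W_i$ from $(Y_i^n,S^n,\omega)$. In the finite-field model with a given state law, the seed can be removed by fixing a good value.

\head{Capacity region} For $0\le\epsilon<1$, $\C_\epsilon$ is the closure of the set of pairs $(R_1,R_2)\ge0$ for which there are codes with $\lceil2^{nR_i}\rceil$ messages and $\liminf_n\Pr(\text{both receivers decode correctly})\ge1-\epsilon$. The capacity region is $\C_0$.

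\begin{remark}[Prediction and control]
The state $S[t-1]$ may contain any forecast of later matrices. The model thus includes partial or perfect current CSI, provided that it is common to all nodes. A controller that steers the statistics using past states, without seeing the messages, simply produces another admissible state law.
\end{remark}

\section{Main Results \& Insights}
\label{sec:main}

\subsection{Parameters \& Definitions}

An \emph{action} is a pair of laws for $(U_1,X_1)$ and $(U_2,X_2)$, and the two pairs are taken independent. Here $X_i$ is an input of transmitter $i$ (of the only transmitter in the BC), and $U_i$ is an auxiliary variable in a standard Borel space. We impose the following conditions.
\begin{itemize}
\item In the finite-field model, $X_i=U_i+\xi_i$, where $U_i$ is uniform on the input space and independent of $\xi_i\sim\mu_i$. An action is then just a pair $(\mu_1,\mu_2)$ of input distributions.
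\item In the Gaussian model, the powers $\E\|X_i\|^2$ are finite. In the Gaussian BC, $X_1$ and $X_2$ have the same law and zero mean.
\end{itemize}
A \emph{policy} chooses the action of slot $t$ as a measurable function of $S^{t-1}$ and of its own independent randomness. In the Gaussian model, the expected sum over $t$ of the power of $X_i$ must be at most $n$, for each $i$.

Fix an action and the matrices of one slot. Let
\[
T_i=G_{ji}X_i+Z_i',
\]
where $Z_i'$ is an independent copy of $Z_j$. Thus $T_i$ is a copy of what receiver $j$ overhears of $X_i$. For $\alpha\in\{0,1\}$, the symbol $\alpha A$ stands for $A$ if $\alpha=1$ and for nothing if $\alpha=0$. For the IC, define
\begin{equation}
\label{eq:FIC}
F_i^{\alpha1}=I(X_i;Y_i,\alpha T_i\mid\alpha U_i,X_j),\qquad
F_i^{\alpha0}=I(X_i,U_j;Y_i,\alpha T_i\mid\alpha U_i).
\end{equation}
For the BC, define
\begin{equation}
\label{eq:FBC}
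F_i^{11}=I(X_i;G_iX_i+Z_i,T_i\mid U_i),\qquad
F_i^{00}=F_i^{01}=F_i^{10}=I(U_j;T_j).
\end{equation}
Over a finite field, let $r(G)=\rank(G)\log q$ and $\ell_j=H(G_{ij}\xi_j)$, and let $\Pi_i$ be reduction modulo the column space of $G_{ij}$. Then \eqref{eq:FIC} becomes
\begin{equation}
\label{eq:FF}
\begin{aligned}
F_i^{11}&=H(G_{ii}\xi_i,G_{ji}\xi_i), &
F_i^{10}&=r(G_{ij})+H(\Pi_iG_{ii}\xi_i,G_{ji}\xi_i)-\ell_j,\\
F_i^{01}&=r(G_{ii}), &
F_i^{00}&=r([G_{ii}\ G_{ij}])-\ell_j .
\end{aligned}
\end{equation}
The expressions for $F_i^{11}$ and $F_i^{00}$ also evaluate \eqref{eq:FBC}.

Let $F_i^{\alpha\beta}[t]$ be the rates given by the realized action and state of slot $t$. The \emph{value} of user $i$ is the non-negative random variable
\begin{equation}
\label{eq:Phi}
\Phi_i=\min_{0\le\sigma,\tau\le n}\ \sum_{t=1}^nF_i^{\ind(t\le\sigma)\,\ind(t\le\tau)}[t].
\end{equation}
Finally, $\R_\epsilon$ is the closure of the set of $(R_1,R_2)\ge0$ for which there are policies with
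\[
\liminf_n\ \Pr(\Phi_1\ge nR_1,\ \Phi_2\ge nR_2)\ge1-\epsilon .
\]

One can read \eqref{eq:Phi} as the throughput of a small queueing network. Information about $W_i$ enters the network at rate $F_i^{11}$ and is finally resolved by receiver $i$ at rate $F_i^{00}$. In the IC it must also pass two intermediate stages. No stage can process information before it arrives, which is why the cuts are taken over time.

\subsection{Statement of the Main Results}

\begin{theorem}
\label{thm:ff}
Consider the finite-field BC or IC of Section~\ref{sec:model}. There is a sequence $\delta_n\to0$, depending only on $q$ and the numbers of antennas, with the following properties.
\begin{enumerate}
\item For every code there is a policy such that, for every state sequence $s^n$,
\[
\Pr(\text{both decode}\mid s^n)\le\Pr(\Phi_i\ge m_i-n\delta_n\text{ for }i=1,2\mid s^n)+\delta_n .
\]
\item For every policy and all message sizes there is a code such that, for every $s^n$,
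\[
\Pr(\text{both decode}\mid s^n)\ge\Pr(\Phi_i\ge m_i+n\delta_n\text{ for each $i$ with }m_i>0\mid s^n)-\delta_n .
\]
\end{enumerate}
Consequently, $\C_\epsilon=\R_\epsilon$ for every state process and every $0\le\epsilon<1$.
\end{theorem}

\begin{theorem}
\label{thm:g}
Consider the Gaussian BC or IC of Section~\ref{sec:model}, with any state process satisfying \eqref{eq:growth}. Let $d_i$ be the smaller dimension of the matrix $G_{ij}$. Put $g_i=d_i$ for the IC and $g_i=d_i\log3$ for the BC. Then $\C_0\subseteq\R_0$, and
\[
(R_1,R_2)\in\R_0\quad\Longrightarrow\quad\big((R_1-g_1)^+,(R_2-g_2)^+\big)\in\C_0 .
\]
\end{theorem}

We call a channel \emph{multi-modal} if $S[0]$ is constant and the block consists of $K$ consecutive modes of known lengths $n_k$, with $n_k/n\to\eta_k$. Modes with $\eta_k=0$ are transient. Different modes are independent, and within mode $k$ the states follow a fixed stationary ergodic Markov chain, on any standard Borel space. In the Gaussian model we require $\E\|G\|^a<\infty$ in each mode for some $a>0$, which implies \eqref{eq:growth}. Memoryless, finite-state and Gauss--Markov fading are examples.

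A \emph{rule} for mode $k$ draws an action at random given the previous state. Let $f_{i,k}^{\alpha\beta}$ be the stationary mean of $F_i^{\alpha\beta}$ under the rule. In the Gaussian model the mean powers $P_{i,k}$ of the rules must be finite and satisfy $\sum_k\eta_kP_{i,k}\le1$.

\begin{theorem}
\label{thm:mm}
For a multi-modal BC or IC, $\R_0$ is the closure of the set of $(R_1,R_2)\ge0$ such that, for some rules,
\begin{equation}
\label{eq:mm}
R_i\le\min_{0\le\sigma,\tau\le K}\ \sum_{k=1}^K\eta_k\,f_{i,k}^{\ind(k\le\sigma)\,\ind(k\le\tau)},\qquad i=1,2 .
\end{equation}
In the finite-field model this region equals $\C_\epsilon$ for every $\epsilon<1$. In the Gaussian model it contains $\C_0$ and is achievable to within the gaps of Theorem~\ref{thm:g}.
\end{theorem}

\begin{corollary}
\label{cor:ctl}
Suppose that in each slot a controller selects one of $K$ memoryless modes as a function of the past states, where $S[0]$ holds the controller's randomness. In the Gaussian model, assume the moment condition above. Consider the closure of the set of $(R_1,R_2)\ge0$ such that, for some time shares $\eta_k$ and some rules,
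\begin{equation}
\label{eq:ctl}
R_i\le\min_{\alpha,\beta\in\{0,1\}}\ \sum_k\eta_kf_{i,k}^{\alpha\beta},\qquad i=1,2 .
\end{equation}
This region is the closure of the union of $\C_0$ over all controllers, exactly in the finite-field model and to within the gaps of Theorem~\ref{thm:g} in the Gaussian model.
\end{corollary}

\subsection{Illustration of the Results}

The following examples are over finite fields and have memoryless modes.

\head{The multi-modal erasure IC} Let the four links be binary scalars, with any joint law in each mode. A rule matters only through $x_i=\E H(\xi_i)\in[0,1]$. Identify each link with the event that it is on. Then \eqref{eq:FF} gives, in each mode,
\begin{align*}
f_i^{11}&=\Pr(G_{ii}\vee G_{ji})\,x_i, &
f_i^{10}&=\Pr(G_{ij})(1-x_j)+\Pr\big(G_{ji}\vee(G_{ii}\wedge\neg G_{ij})\big)x_i,\\
f_i^{01}&=\Pr(G_{ii}), &
f_i^{00}&=\Pr(G_{ii}\vee G_{ij})-\Pr(G_{ij})\,x_j .
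\end{align*}
So the capacity region \eqref{eq:mm} is a linear program with $2K$ auxiliary variables. With one mode and i.i.d.\ Bernoulli$(p)$ links it reduces to $R_i\le p$ and $R_j+(2-p)R_i\le p(2-p)^2$, the region of~\cite{VMA-IC}.

\head{The order of the modes} The unresolved example of~\cite{VL} is an erasure BC with independent links. Mode A has erasure probability $3/4$ and share $1/6$, and mode B has no erasures. By symmetry and convexity, the sum capacity is attained with $x_1=x_2$ in each mode. The pair $(\eta f^{11},\eta f^{00})$ is
\[
\big(\tfrac7{96}x_{\rm A},\ \tfrac1{24}(1-x_{\rm A})\big)\text{ in A},\qquad
\big(\tfrac56x_{\rm B},\ \tfrac56(1-x_{\rm B})\big)\text{ in B}.
\]
There are three cuts: at the start, between the modes, and at the end. In the order (A,B), adding the first and last gives $R_1+R_2\le29/32$, which is attained at $(x_{\rm A},x_{\rm B})=(1,73/160)$. In the order (B,A), weighting the cuts by $1,3/11,8/11$ gives $R_1+R_2\le39/44$, which is attained at $(4/11,1/2)$. This is exactly the rate $\frac56+\frac16\cdot\frac7{22}$ of coding in each mode separately. Hence the time-reversed scheme suggested in~\cite{VL} cannot recover the inter-modal gain.

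\head{No finite schedule need be optimal} Consider a BC with input $(X',X'')\in\mathbb F_2^2$. In mode A, receiver 1 alone gets $X'$ with probability $4/7$, receiver 2 alone gets $X'$ with probability $2/7$, and otherwise both get $X''$. Mode B exchanges the receivers. With $x_i=\E H(\xi_i')$ and $y_i=\E H(\xi_i'')$, mode A has
\[
7f_i^{11}=6x_i+y_i,\qquad 7f_1^{00}=5-4x_2-y_2,\qquad 7f_2^{00}=3-2x_1-y_1 .
\]
Therefore
\[
7\sum_i(f_i^{11}+2f_i^{00})=16+2x_1-2x_2-y_1-y_2\le18,
\]
with equality only if $x_1=1$ and $x_2=y_1=y_2=0$. Mode B is symmetric, so $R_1+R_2\le6/7$. Equal shares and these rules give $(3/7,3/7)$ in \eqref{eq:ctl}, so the controlled sum capacity is $6/7$.

Suppose a fixed finite sequence of modes had sum capacity $6/7$. By compactness some rules attain it in \eqref{eq:mm}. Equality then holds above in every non-transient mode, and $R_i=\sum_k\eta_kf_{i,k}^{00}$ for both $i$. Say the first non-transient mode is of type A, with share $\eta>0$. There $f_2^{11}=0$ and $f_2^{00}=1/7$, so the cut at its end gives $R_2\le\sum_k\eta_kf_{2,k}^{00}-\eta/7$. This is a contradiction.

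\head{Beyond linear coding} Consider a BC with input $(X',X'')\in\mathbb F_3^2$ and four equally likely states, with rates in ternary symbols. In one state receiver 1 alone gets $X'-X''$. In the others receiver 2 alone gets $X'$, $X''$ or $X'+X''$. For $\xi\sim\mu_1$ put $e=H(\xi'-\xi'')$ and $v=H(\xi')+H(\xi'')+H(\xi'+\xi'')$. Then $f_1^{11}=\E(e+v)/4$ and $f_2^{00}=(3-\E v)/4$.

If the encoder is linear in the messages, the policy built in Section~\ref{sec:strong} uses only distributions that are uniform on affine subspaces. These satisfy $e\le v/2$, so linear codes obey $2R_1+3R_2\le9/4$.

Now let $\mu_2$ be uniform on the line $X'=X''$, so that $f_2^{11}=3/4$ and $f_1^{00}=1/4$. The uniform law on $\{(0,0),(1,0),(0,1)\}$, familiar from sum-difference estimates~\cite{KT}, has $e=1$ and $v<1.74$. Use it as $\mu_1$ with probability $1/(1+v)$, and a point mass otherwise. This achieves $(R_1,R_2)=(0.25,0.59)$, for which $2R_1+3R_2=2.27>9/4$. So non-linear codes are necessary on some linear BCs.

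\section{Converse Proofs of Theorems~\ref{thm:ff} and~\ref{thm:g}}
\label{sec:conv}

Fix a code, a value of the seed, and a state sequence $s^n$. All probabilities in this section are conditional on these, unless stated otherwise. We treat user 1. In the BC, $X_1[t]$ and $X_2[t]$ both denote $X[t]$.

Both converses track a measure $J^{\alpha\beta}(t)$ of the information about $W_1$ in $(Y_1^t,\alpha T_1^t)$ given $\beta W_2$. It vanishes at $t=0$, and it is non-decreasing in $\alpha$ and $\beta$. For $\sigma\le\tau$ these properties give
\begin{equation}
\label{eq:chain}
J^{00}(n)\le J^{11}(\sigma)+\big[J^{01}(\tau)-J^{01}(\sigma)\big]+\big[J^{00}(n)-J^{00}(\tau)\big].
\end{equation}
For $\tau<\sigma$, exchange $\sigma$ and $\tau$ and replace $01$ by $10$. For the BC only the case $\sigma=\tau$ is needed, since its cuts depend only on $\min(\sigma,\tau)$. To get $J^{00}(n)\le\Phi_1$, it thus suffices to bound the increments of $J^{\alpha\beta}$ by the rates $F_1^{\alpha\beta}$ of one policy.

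\subsection{The Gaussian Model}

\head{IC} Generate $T_i[t]$ from $X_i[t]$ with fresh noise. Let the action of slot $t$ consist of the laws of $(U_i,X_i)=(T_i^{t-1},X_i[t])$, $i=1,2$. These pairs are independent, and their laws depend only on the seed and $s^{t-1}$. So this defines a policy, and it uses the same energy as the code.

Put $O=(Y_1,\alpha T_1)$ and $J^{\alpha\beta}(t)=I(W_1;O^t\mid\beta W_2)$. Monotonicity in $\beta$ follows from the independence of the messages. Since $\alpha U_1$ is part of $O^{t-1}$ and $X_2$ is a function of $W_2$,
\[
I(W_1;O[t]\mid O^{t-1},W_2)\le I(W_1,W_2,O^{t-1};O[t]\mid\alpha U_1,X_2)=F_1^{\alpha1}[t].
\]
The equality holds because $O[t]$ depends on the messages and the past only through $(X_1,X_2)$. Next let $V=G_{12}X_2+Z_1$. As $O^{t-1}$ is a function of $(W_1,V^{t-1},\alpha U_1)$,
\begin{align*}
I(W_1;O[t]\mid O^{t-1})&\le I(W_1,V^{t-1};O[t]\mid\alpha U_1)\\
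&\overset{(a)}=I(W_1,U_2;O[t]\mid\alpha U_1)\overset{(b)}=F_1^{\alpha0}[t].
\end{align*}
In $(a)$, replacing $V^{t-1}$ by its copy $T_2^{t-1}$ leaves the joint law unchanged. In $(b)$, $O[t]$ is independent of $W_1$ given $(X_1,U_2,\alpha U_1)$.

\head{BC} Let the action consist of the two laws of $(U_i,X[t]-\E X[t])$, where $U_i=(W_j,Y_j^{t-1})$. They depend only on the seed and $s^{t-1}$, and centering does not increase the energy. Put $J^{00}(t)=I(W_1;Y_1^t)$ and $J^{11}(t)=I(W_1;Y_1^t,Y_2^t\mid W_2)$. The increments satisfy
\begin{align*}
I(W_1;Y_1[t]\mid Y_1^{t-1})&\le I(U_2;Y_1[t])=F_1^{00}[t],\\
I(W_1;Y_1[t],Y_2[t]\mid Y_1^{t-1},U_1)&\le I(X[t];Y_1[t],Y_2[t]\mid U_1)=F_1^{11}[t].
\end{align*}

In both networks, \eqref{eq:chain} and Fano's inequality give $\Phi_i\ge(1-\lambda_i)m_i-1$, where $\lambda_i$ is the error probability given the seed and the states. If the average error probability vanishes, then $\lambda_i\to0$ in probability. Hence $\C_0\subseteq\R_0$.

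\subsection{The Finite-Field Model}
\label{sec:strong}

Fano's inequality is too weak for Theorem~\ref{thm:ff}, because a code may follow different strategies for different messages. We instead let the policy follow one random run of the code.

\head{The policy} The policy draws its own messages and seed, and runs the code on the observed states. It also draws i.i.d.\ Bernoulli$(\theta)$ variables $B[t]$, with $\theta=n^{-1/3}$. We call $X_i[t]$ a \emph{sample} if $B[t]=1$. Let $\mathcal G_i(t)$ be generated by $W_j$, $T_i^t$, $B^t$ and the samples of $X_i$ up to time $t$. The action of slot $t$ is
\[
\mu_{i,t}=\text{the conditional law of $X_i[t]$ given $\mathcal G_i(t-1)$},\qquad i=1,2,
\]
evaluated at the simulated run. It depends on the states only through $s^{t-1}$. In the IC it does not depend on $W_j$. On histories of probability zero we define it to be uniform. The samples carry only $o(n)$ bits, and their purpose is the following concentration property.

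\begin{lemma}
\label{lem:sample}
Fix $i$ and matrices $A[1],\ldots,A[n]$. Let
\[
\gamma_t=-\log\mu_{i,t}\{x:A[t]x=A[t]X_i[t]\},
\]
and let $h_t$ be the entropy of $A[t]\xi$ for $\xi\sim\mu_{i,t}$. With probability $1-O(n^{-1/6})$, we have $|\sum_{t\in I}(\gamma_t-h_t)|\le n^{3/4}$ for all intervals $I$.
\end{lemma}

\begin{proof}
Given $\mathcal G_i(t-1)$, the variable $\gamma_t-h_t$ has mean zero. Its second moment is bounded, since the alphabet is bounded. It need not be $\mathcal G_i(t)$-measurable, so we use importance weights as in label-efficient prediction~\cite{CLS}:
\[
\gamma_t-h_t=\frac{B[t]}\theta(\gamma_t-h_t)+\Big(1-\frac{B[t]}\theta\Big)(\gamma_t-h_t).
\]
The first term is a martingale difference for $\mathcal G_i(t)$. The second is a martingale difference for the filtration generated by $(W_1,W_2,B^t)$. Each martingale has total variance $O(n/\theta)=O(n^{4/3})$. By Kolmogorov's inequality, both stay within $n^{3/4}/4$ of zero with probability $1-O(n^{-1/6})$.
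\end{proof}

Let $\imath(A\mid C)=-\log P(A\mid C)$, evaluated at the realized values. We write $\lesssim$ for an inequality that holds up to $O(n^{3/4})$, simultaneously for all time indices, outside an event of probability $O(n^{-1/6})$. Any conditional distribution $Q$ has $\E[Q(A\mid C)/P(A\mid C)]\le1$. Markov's inequality then gives
\begin{equation}
\label{eq:Q}
\imath(A\mid C)\lesssim-\log Q(A\mid C).
\end{equation}
Each instance fails with probability at most $2^{-n^{3/4}}$, and we use $O(n^2)$ instances.

\begin{lemma}
\label{lem:dens}
Let $I=\{\tau+1,\ldots,\tau'\}$, and write $T_i[I]$ for the values of $T_i$ in $I$. Then
\begin{equation}
\label{eq:low}
\sum_{t\in I}\ell_i[t]\lesssim\imath(T_i[I]\mid T_i^\tau,W_j).
\end{equation}
Suppose further that $A[t]x$ determines $G_{ji}[t]x$. Let $C$ be a function of the messages that determines $T_i^\tau$ and, in the BC, also $W_j$. Then, with $h_t$ as in Lemma~\ref{lem:sample},
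\begin{equation}
\label{eq:up}
\imath\big((A[t]X_i[t])_{t\in I}\mid C\big)\lesssim\sum_{t\in I}h_t .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:low} take $A=G_{ji}$, so that $h_t=\ell_i[t]$. The variable $2^{\gamma_t}P(T_i[t]\mid T_i^{t-1},W_j)$ is $\mathcal G_i(t)$-measurable, and its mean given $\mathcal G_i(t-1)$ is at most one. Its product over $I$ thus has mean at most one. Markov's inequality gives $\sum_I\gamma_t\lesssim\imath(T_i[I]\mid T_i^\tau,W_j)$, and Lemma~\ref{lem:sample} gives \eqref{eq:low}.

For \eqref{eq:up}, condition on $B^n$, which is independent of the messages. With probability $1-O(n^{-2/3})$ there are at most $2n^{2/3}$ samples. Fix any guess of their values. From this guess, from $C$, and from proposed values $a_{\tau+1},\ldots,a_{t-1}$ of $AX_i$, one can compute $\mu_{i,t}$. So $\prod_{t\in I}\mu_{i,t}\{x:A[t]x=a_t\}$ is a conditional distribution of $(a_t)_{t\in I}$ given $C$. Let $Q$ be its uniform average over all guesses. Keeping only the correct guess gives $-\log Q\le\sum_I\gamma_t+O(n^{2/3})$. Now apply \eqref{eq:Q} and Lemma~\ref{lem:sample}.
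\end{proof}

\head{Proof of part 1 of Theorem~\ref{thm:ff}} Put $O=(Y_1,\alpha T_1)$ and
\[
J^{\alpha\beta}(t)=m_1-\imath(W_1\mid O^t,\beta W_2).
\]
This vanishes at $t=0$. Apply \eqref{eq:Q} with $Q$ equal to the posterior of $W_1$ given fewer observations. This shows that $J^{\alpha\beta}$ is non-decreasing in $\alpha$ and $\beta$ in the sense of $\lesssim$, so \eqref{eq:chain} holds with $\lesssim$. By Bayes' rule, the increment of $J^{\alpha\beta}$ over $I=\{\tau+1,\ldots,\tau'\}$ is
\[
\imath(O[I]\mid O^\tau,\beta W_2)-\imath(O[I]\mid O^\tau,W_1,\beta W_2).
\]
Recall that only $\alpha\beta\in\{00,11\}$ is needed for the BC.

The second term is zero if $\beta=1$. If $\beta=0$, then $O$ and $T_2$ determine each other given $W_1$. By \eqref{eq:low}, the second term is then $\gtrsim\sum_I\ell_2[t]$. We bound the first term case by case.
\begin{itemize}
\item For $00$, $Y_1[t]$ lies in the column space of $[G_{11}\ G_{12}]$. A uniform $Q$ in \eqref{eq:Q} gives the bound $\sum_Ir([G_{11}\ G_{12}])$.
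\item For $01$, $Y_1[t]$ lies in a coset of the column space of $G_{11}$ that is known from $W_2$. This gives $\sum_Ir(G_{11})$.
\item For $11$, $O[t]$ is equivalent to $(G_{11}X_1,G_{21}X_1)$ given $W_2$. So \eqref{eq:up} gives $\sum_IH(G_{11}\xi_1,G_{21}\xi_1)$.
\item For $10$, $O[t]$ determines $(\Pi_1G_{11}X_1,G_{21}X_1)$, and given this pair it has at most $2^{r(G_{12})}$ possible values. The chain rule, \eqref{eq:up} and \eqref{eq:Q} give $\sum_I[H(\Pi_1G_{11}\xi_1,G_{21}\xi_1)+r(G_{12})]$.
\end{itemize}
Comparing with \eqref{eq:FF}, each increment is $\lesssim\sum_IF_1^{\alpha\beta}[t]$. Hence $J^{00}(n)\lesssim\Phi_1$.

The decoder outputs one message for each $Y_1^n$. So the probability that it is correct while $\imath(W_1\mid Y_1^n)>n^{3/4}$ is at most $2^{-n^{3/4}}$. Outside an event of probability $O(n^{-1/6})$, correct decoding in the simulated run therefore implies $m_1\le\Phi_1+O(n^{3/4})$. The same holds for user 2. All constants depend only on the alphabet sizes, and the simulated run has the law of a real run. Averaging over the seed completes the proof.

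\section{Achievability in Theorems~\ref{thm:ff} and~\ref{thm:g}}
\label{sec:ach}

We use one scheme for both networks. It has two separate encoders, and encoder $i$ sees only $W_i$. In the BC the transmitter runs both and sends $X_1+X_2$ over a finite field, or $(X_1+X_2)/\sqrt2$ in the Gaussian model. In this section $Y_i$ is the resulting output. For an action and a state, define $\rho_i=I(X_i;T_i\mid U_i)$ and
\begin{equation}
\label{eq:L}
\begin{aligned}
L_i^{\alpha1}&=I(X_i;Y_i,\alpha T_i\mid\alpha U_i,U_j,T_j),\\
L_i^{\alpha0}&=I(X_i,U_j,T_j;Y_i,\alpha T_i\mid\alpha U_i)-\rho_j .
\end{aligned}
\end{equation}
Let $\Psi_i$ be \eqref{eq:Phi} with $L$ in place of $F$.

We include the randomness of the policy in the seed. A \emph{scenario} is a value of this randomness together with a state sequence, so it fixes all actions. Every finite-field scenario is called \emph{regular}. A Gaussian scenario is regular if every slot has $\|G[t]\|\le n^c$ and powers at most $n^2$. By \eqref{eq:growth} and Markov's inequality, the scenario is regular with probability tending to one.

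\begin{lemma}
\label{lem:code}
There is a sequence $\delta_n\to0$, depending only on the numbers of antennas and on $q$ or $c$, such that the following holds. For every policy and all message sizes there is a code, meeting any energy constraints, such that in each regular scenario with $\Psi_i\ge m_i+n\delta_n$, receiver $i$ errs with probability at most $\delta_n$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:code}}

Split the slots into $N=O(n^{1/10})$ consecutive blocks of length at most $\lceil n^{9/10}\rceil$, and put $\lambda=n^{2/3}$. We write $p_t$ for the single-letter laws and densities of slot $t$, and $v_i$ for a value of $T_i$.

\head{Codebooks} After block $b$, encoder $i$ will choose an index $l_{i,b}$ from a set of size
\[
M_{i,b}=\Big\lceil2^{\sum_{t\in b}\rho_i[t]+2\lambda}\Big\rceil .
\]
Its codebook is a tree. For every history $h=(l_{i,1},\ldots,l_{i,b-1})$, we independently draw the following words for block $b$, each with independent letters:
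\begin{itemize}
\item a word $U_i(h)$, from $p_t(u_i)$;
\item for each message $w$, a word $X_i(h,w)$, from $p_t(x_i\mid u_i)$;
\item for each $l\le M_{i,b}$, a word $T_i(h,l)$, from $p_t(v_i\mid u_i)$.
\end{itemize}
The words of the last two kinds are mutually independent given $U_i(h)$. All words are generated from the seed. The letters of $U_i$ and $X_i$ in slot $t$ need only the current action, so they are available causally. The size $M_{i,b}$ and the words $T_i$ depend on the states of block $b$, but they are needed only after that block.

\head{Encoding} In block $b$, encoder $i$ with history $h$ sends $X_i(h,W_i)$. It then chooses $l_{i,b}=l$ with probability proportional to
\[
\Lambda(l)=\prod_{t\in b}\frac{p_t\big(T_i(h,l)[t]\mid X_i(h,W_i)[t]\big)}{p_t\big(T_i(h,l)[t]\mid U_i(h)[t]\big)},
\]
or uniformly if all these weights vanish. The words of a block are independent of the histories that select them. So the transmitted $X_1[t]$ and $X_2[t]$ are independent and have the laws given by the action. The energy constraints follow, using the zero means in the BC.

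From now on we fix a regular scenario and treat receiver 1.

\head{Concentration} Every density below is a conditional density $f$ of $Y_1$, $T_i$ or $(Y_1,T_1)$, given variables independent of the noise in that vector. Call the vector $A$. We claim that $\E\log^2f(A)=O(\log^2n)$.

This is clear over a finite field. In the Gaussian model $f\le1$, because $f$ is a mixture of standard Gaussian densities. Let $\phi(a)$ be the density proportional to $(1+\|a\|^2)^{-k-1}$, where $k$ is the complex dimension of $A$. Then
\[
0\le-\log f(A)\le|\log\phi(A)|+\big(\log(\phi(A)/f(A))\big)^+ .
\]
The first term has second moment $O(\log^2n)$, since $\E\|A\|^2$ is polynomial in $n$. The second has an exponential tail, since $\E[\phi(A)/f(A)]\le1$. This proves the claim.

Consequently, every $\rho_i$ and $L_i^{\alpha\beta}$ is $O(\log n)$ in absolute value. Also, by Chebyshev's inequality, a block sum of independent log-ratios of such densities is within $\lambda$ of its mean, except with probability
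\[
\kappa=O(n^{9/10-4/3}\log^2n).
\]
Note that $N\kappa\to0$.

\head{An idealized experiment} Suppose instead that $l_{i,b}$ is uniform, and that the selected word $T_i(h,l_{i,b})$ is drawn from $p_t(v_i\mid x_i)$ along the transmitted word. Write $M=M_{i,b}$ and $\rho=\sum_{t\in b}\rho_i[t]$. Relative to the original law of the $M$ words, the pair (words, index) has density $\Lambda(l)/M$ in the idealized experiment, and $\Lambda(l)/\sum_{l'}\Lambda(l')$ in the real one. Their $L^1$ distance is
\[
\E\Big|\frac1M\sum_l\Lambda(l)-1\Big|\le\sqrt{2^{\rho+\lambda}/M}+2\kappa\le2^{-\lambda/2}+2\kappa .
\]
To see this, note that the $\Lambda(l)$ are i.i.d.\ with mean one, given $U_i(h)$ and $X_i(h,W_i)$. Split them at $2^{\rho+\lambda}$. The lower part has second moment at most $2^{\rho+\lambda}$. The mean of the upper part is the idealized probability that $\log\Lambda(l_{i,b})>\rho+\lambda$, which is at most $\kappa$.

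Summing over blocks and encoders, the two experiments differ by $o(1)$ in total variation. We analyze the idealized one, conditional on the messages and on the true index paths. Different blocks are then independent. The letters along the true paths, together with $Y_1$, are independent over $t$ with the single-letter laws.

\head{Decoding} A \emph{candidate} is a message $w$ together with one index path for each encoder. It specifies letters $(u_1,x_1,v_1,u_2,v_2)$ in every slot. With $y$ the received letter, define
\begin{gather*}
P=p_t(v_1\mid x_1)\,p_t(y\mid x_1,u_2,v_2),\\
\begin{aligned}
Q^{11}&=p_t(y,v_1\mid u_1,u_2,v_2), & Q^{10}&=p_t(y,v_1\mid u_1),\\
Q^{01}&=p_t(v_1\mid u_1)\,p_t(y\mid u_2,v_2),\quad & Q^{00}&=p_t(v_1\mid u_1)\,p_t(y).
\end{aligned}
\end{gather*}
By \eqref{eq:L}, the mean of $\log(P/Q^{\alpha\beta})$ for the true candidate is
\begin{equation}
\label{eq:D}
D^{\alpha\beta}[t]=L_1^{\alpha\beta}[t]+(1-\alpha)\rho_1[t]+(1-\beta)\rho_2[t].
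\end{equation}
A candidate \emph{passes} if, for every block $b$ and every $\alpha\beta$,
\[
\sum_{t\in b}\log(P/Q^{\alpha\beta})\ge\sum_{t\in b}D^{\alpha\beta}[t]-\lambda .
\]
An undefined ratio counts as failure. The receiver outputs the message of any passing candidate. The true candidate fails with probability at most $4N\kappa$.

\head{Error analysis} Take a candidate with $w\ne W_1$. Let $b_i$ be the first block in which its $i$th path differs from the true one, with $b_i=N+1$ if there is none.

In a block $b<b_1$, its words $U_1,T_1$ are the true ones, and its word $X_1$ is drawn independently given $U_1$. In a block $b>b_1$, all three come from another node of the tree, with $X_1$ and $T_1$ independent given $U_1$. Likewise, its words $U_2,T_2$ are the true ones for $b<b_2$, and an independent pair for $b>b_2$. So in a block $b\notin\{b_1,b_2\}$, its letters and $y$ have the law
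\[
p_t(u_1,x_1)\,p_t(u_2,v_2)\,Q^{\alpha\beta},\qquad\alpha=\ind(b<b_1),\quad\beta=\ind(b<b_2).
\]
Under this law $\prod_{t\in b}P/Q^{\alpha\beta}$ has mean at most one. The candidate therefore passes block $b$ with probability at most $2^{\lambda-\sum_{t\in b}D^{\alpha\beta}[t]}$, independently over blocks.

There are at most $2^{m_1}\prod_{b\ge b_1}M_{1,b}\prod_{b\ge b_2}M_{2,b}$ candidates with given $(b_1,b_2)$. In the union bound these factors cancel the $\rho$ terms of \eqref{eq:D}. Let $\sigma$ and $\tau$ be the numbers of slots before blocks $b_1$ and $b_2$. The two exceptional blocks and all the $\lambda$ terms contribute $O(n^{9/10}\log n)$ to the exponent. The logarithm of the union bound is thus at most
\[
m_1-\sum_tL_1^{\ind(t\le\sigma)\,\ind(t\le\tau)}[t]+O(n^{9/10}\log n)\le m_1-\Psi_1+O(n^{9/10}\log n).
\]
Summing over the $(N+1)^2$ pairs $(b_1,b_2)$ proves the lemma. \hfill$\blacksquare$

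\subsection{Comparison with the Converse}

\begin{lemma}
\label{lem:gap}
For every action and state, $L_i^{\alpha\beta}\ge F_i^{\alpha\beta}$ in the finite-field model, and $L_i^{\alpha\beta}\ge F_i^{\alpha\beta}-g_i$ in the Gaussian model.
\end{lemma}

\begin{proof}
Take $i=1$, and put $O=(Y_1,\alpha T_1)$ and $d=\rank G_{12}\le d_1$. Differential entropies below refer to projections on the column space of $G_{12}$. The orthogonal components of the vectors concerned are independent noise, and do not affect the mutual informations.

\emph{IC.} Let $V=G_{12}X_2+Z_1$ and $\Delta=I(X_2;V\mid U_2,T_2)$. Then
\[
F_1^{\alpha1}=I(X_1;O\mid\alpha U_1,X_2,U_2,T_2)\le I(X_1,X_2;O\mid\alpha U_1,U_2,T_2)=L_1^{\alpha1}+\Delta .
\]
Since $V$ and $T_2$ are conditionally i.i.d.\ given $X_2$, we have $\rho_2=I(X_2;V\mid U_2)=I(T_2;V\mid U_2)+\Delta$. The chain rule then gives
\[
L_1^{\alpha0}=F_1^{\alpha0}+I(T_2;V\mid U_2)-\rho_2=F_1^{\alpha0}-\Delta .
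\]
Over a finite field $V=T_2$, so $\Delta=0$. In the Gaussian model $\Delta\le h(V-T_2)-h(Z_1)=d$.

\emph{BC.} Consider first the Gaussian model. Write $\sqrt2\,Y_1=G_1X_1+V$, where $V=G_1X_2+\sqrt2Z_1$. Then $V-T_2=\sqrt3Z$, where $Z$ is standard noise independent of $(U_1,X_1,T_1)$. Since $(U_2,T_2)$ is independent of $(U_1,X_1)$,
\begin{align*}
L_1^{\alpha1}&=I(X_1;O,U_2,T_2\mid\alpha U_1)\ge I(X_1;G_1X_1+\sqrt3Z,\alpha T_1\mid\alpha U_1)\\
&\ge I(X_1;G_1X_1+Z_1,\alpha T_1\mid\alpha U_1)-d\log3 .
\end{align*}
The last step holds because tripling the noise variance does not reduce the conditional output entropy, and it raises the noise entropy by $d\log3$. For $\alpha=1$ the last mutual information is $F_1^{11}$. For $\alpha=0$ it equals $I(X_2;T_2)\ge I(U_2;T_2)=F_1^{01}$, because $X_1$ and $X_2$ have the same law. Next,
\begin{align*}
L_1^{\alpha0}+\rho_2&\ge I(U_2,T_2;Y_1\mid X_1,\alpha U_1)=I(U_2,T_2;V)\\
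&\ge h(T_2)-h(V-T_2)=I(X_2;T_2)-d\log3,
\end{align*}
where we used $h(V)\ge h(T_2)$. Finally, $I(X_2;T_2)-\rho_2=I(U_2;T_2)=F_1^{\alpha0}$.

Over a finite field, $Y_1=G_1X_1+V$ with $V=T_2$. The same steps then apply with no loss.
\end{proof}

In the finite-field model, Lemma~\ref{lem:gap} gives $\Psi_i\ge\Phi_i$, so Lemma~\ref{lem:code} gives part 2 of Theorem~\ref{thm:ff}. Parts 1 and 2 turn a rate pair admitted by either definition into $((R_1-\delta)^+,(R_2-\delta)^+)$ for the other, for every $\delta>0$. Taking closures gives $\C_\epsilon=\R_\epsilon$. In the Gaussian model $\Psi_i\ge\Phi_i-ng_i$, and the same argument completes the proof of Theorem~\ref{thm:g}.

\section{Proofs of Theorem~\ref{thm:mm} and Corollary~\ref{cor:ctl}}
\label{sec:eval}

The rates $F_i^{\alpha\beta}$ are bounded over a finite field. In the Gaussian model, an action with total power $P$ has
\begin{equation}
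\label{eq:bound}
0\le F_i^{\alpha\beta}=O\big(\log(2+\|G\|)+\log(2+P)\big).
\end{equation}
An \emph{idle} action has $X_1=X_2=0$ in the Gaussian model, and is arbitrary over a finite field.

\head{Rules give policies} Apply the rule of mode $k$ in $\min\{(n_k-1)^+,\lfloor\eta_kn\rfloor\}$ consecutive slots, starting with the second slot of the mode. Be idle in the other $o(n)$ slots. This meets the energy constraints.

An ergodic chain together with independent i.i.d.\ randomness is ergodic. So the partial sums of $F_i^{\alpha\beta}[t]$ in mode $k$ stay uniformly within $o(n)$ of a line of slope $f_{i,k}^{\alpha\beta}$, in probability. The normalized sum in \eqref{eq:Phi} therefore converges uniformly to a continuous function of $(\sigma/n,\tau/n)\in[0,1]^2$. This function is affine on each cell cut out by the mode boundaries and the diagonal. Every vertex of a cell is a pair of mode boundaries, so the minimum is the right side of \eqref{eq:mm}.

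\head{Policies give rules} Suppose $\Pr(\Phi_i\ge nR_i)\to1$ for $i=1,2$. Since $\Phi_i\ge0$, we have $\E\Phi_i\ge nR_i-o(n)$. Also, $\E\Phi_i$ is at most the expectation of any fixed cut.

Within a mode, the action of slot $t$ is independent of $S[t]$ given $S[t-1]$. Its conditional law given $S[t-1]$ is therefore a rule with the same expected rates and powers. In the first slot of a mode the action is independent of $S[t]$, which gives a rule that ignores the previous state. Average these rules over each mode, and take the cuts at mode boundaries. This yields \eqref{eq:mm} up to $o(1)$, with $n_k/n$ in place of $\eta_k$.

By \eqref{eq:bound} and Jensen's inequality, $f_{i,k}^{\alpha\beta}=O(1+\log(n/n_k))$. So idling the transient modes and replacing $n_k/n$ by $\eta_k$ changes the rates by $o(1)$. Any $o(1)$ excess of power is removed by idling with probability $o(1)$. This identifies $\R_0$.

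\head{Strong converse over finite fields} Let $F\in\mathbb R^8$ collect the rates of both users. Let $\mathcal F_k$ be the closure of the set of its means under rules for mode $k$. This set is compact, and it is convex because rules can be mixed. For $v\in\mathbb R^8$ put
\[
\psi_v(s)=\sup_{\text{actions}}\ \E\big[v\cdot F\ \big|\ \text{previous state}=s\big].
\]
The rates are continuous in the action, so the supremum may be taken over a countable set. Hence the stationary mean $\E\psi_v$ is the support function of $\mathcal F_k$.

Fix any policy and a non-transient mode. By Azuma's inequality, the average of $v\cdot F[t]$ over the mode exceeds that of $\psi_v(S[t-1])$ by at most $o(1)$, in probability. The latter average tends to $\E\psi_v$ by ergodicity. Applying this to finite nets of directions $v$ shows that the distance from the average of $F[t]$ to $\mathcal F_k$ tends to zero in probability. So if $(R_1,R_2)$ lies outside the closed region \eqref{eq:mm}, then $\Pr(\Phi_1\ge nR_1,\Phi_2\ge nR_2)\to0$. Thus $\R_\epsilon=\R_0$ for $\epsilon<1$. Theorems~\ref{thm:ff} and~\ref{thm:g} complete the proof of Theorem~\ref{thm:mm}.

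\head{Proof of Corollary~\ref{cor:ctl}} Fix a controller and a policy, and let $\eta_k$ be the expected fraction of slots in mode $k$. Given that a slot uses mode $k$, its matrices are independent of its action. So the average law of the action over such slots is a rule. Taking expectations of the four cuts with $\sigma,\tau\in\{0,n\}$ gives \eqref{eq:ctl} up to $o(1)$. Since $\C_0\subseteq\R_0$, this proves the converse.

For achievability, fix shares and rules, and cycle through the modes $N$ times with shares $\eta_k/N$. A cut divides the block into at most three intervals, each consisting of whole cycles and at most two partial ones. Its value is therefore within $O(1/N)$ of a convex combination of the four sums in \eqref{eq:ctl}. Apply Theorem~\ref{thm:mm} and let $N\to\infty$.

\section{Conclusion}
\label{sec:concl}

For two-user linear BCs and ICs with unit-delay state feedback and a shared seed, we reduced coding under non-ergodic fading to the causal choice of single-letter distributions. Over finite fields the reduction is asymptotically exact on every state sequence. For Gaussian channels with polynomially bounded gains, it loses a constant number of bits per antenna. For a general state process the result is a control problem and not a closed formula, and in the Gaussian model even the single-letter regions involve an optimization over continuous distributions. We did not treat noisy state feedback, controllers that see the messages, Gaussian $\epsilon$-capacity for $\epsilon>0$, or more than two users.

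\end{document}
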